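# Total Variation Classes Beyond Grids: The Minimax Linear Risk on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a signal with total variation at most $C$ on a connected weighted graph with $n$ nodes, observed in Gaussian noise of variance $\sigma^2$. Sadhanala, Wang and Tibshirani (2016) found the best worst-case risk of linear smoothers on grids, up to a logarithm in 2d, and left other graphs open. We determine this risk on every such graph, up to a universal constant factor. It is of order $n^{-1}\max_k\min\{k\sigma^2,C^2/\phi_k^2\}$, where $\phi_k$ is a $k$-way isoperimetric constant. A local averaging rule attains this rate, and for rational inputs it can be constructed in polynomial time. The main step is a higher-order Cheeger inequality for total variation, with no loss depending on $k$, $n$, the degrees or the weights. We give two consequences. On some graphs and radii, every smoother that is a function of the Laplacian is worse than the best linear smoother by a factor of order $\sqrt n$. On every connected simple unweighted graph, there is a radius at which every linear smoother is worse than constrained total variation denoising by a factor of at least $n^{4/33}$, up to constants and logarithms.

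## 1 Introduction

Let $G=(V,E)$ be a connected graph on $V=\{1,\dots,n\}$, $n\ge2$, with edge weights $w_e>0$. We observe
$$y\sim N(\theta_0,\sigma^2I),$$
where $\sigma>0$ and the unknown mean lies in the total variation (TV) class of radius $C>0$,
$$\mathcal T_G(C)=\{\theta:\|D\theta\|_1\le C\},\qquad \|D\theta\|_1=\sum_{e=(u,v)\in E}w_e|\theta_u-\theta_v|.$$
Here $D$ is the weighted incidence matrix.

Many methods for smoothing over a network are linear in $y$. On chains and grids, the statistical price of linearity is known. On a general graph, it has not been clear what this price is, or which linear smoother one should use. This paper answers both questions up to a constant factor.

**Estimators under consideration.** A *linear smoother* is an estimator $\hat\theta=Hy$, where $H$ may depend on $G,C,\sigma$ but not on $y$. Laplacian smoothing and Laplacian eigenmaps are the standard examples.

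Our upper bounds use a different one. A *soft partition* with $K$ parts is a family $h=(h_1,\dots,h_K)$ of nonzero, nonnegative vectors summing to the all-ones vector $\mathbf 1$. The associated *soft histogram* is
$$\hat\theta^{\,h}=\sum_{j=1}^K\bar y_j\,h_j,\qquad \bar y_j=\frac{\langle h_j,y\rangle}{\langle h_j,\mathbf 1\rangle}.$$
When the $h_j$ are indicators, this averages $y$ within the blocks of a partition.

Our nonlinear benchmark is TV denoising in constrained form,
$$\hat\theta^{\mathrm{TV}}=\operatorname*{argmin}_{\theta\in\mathcal T_G(C)}\|y-\theta\|_2^2 .$$

**Notation.** We write $\wedge$ and $\vee$ for minimum and maximum, and $a\asymp b$ when $a/b$ lies between two positive constants. The letters $c,A,A_1,A_2,\dots$ denote positive universal constants. The max risk of an estimator and the minimax linear risk are
$$R(\hat\theta;C)=\sup_{\theta_0\in\mathcal T_G(C)}\frac1n\mathbb E\|\hat\theta-\theta_0\|_2^2,\qquad R_L(C)=\inf_{\hat\theta\text{ linear}}R(\hat\theta;C).$$

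For disjoint $X,Y\subseteq V$, let $w(X,Y)$ be the total weight of the edges between them, and let $\delta(S)=w(S,V\setminus S)$. For $1\le k\le n$, define
$$\phi_k=\min_{S_1,\dots,S_k}\ \max_{j\le k}\ \frac{\delta(S_j)}{\sqrt{|S_j|}},$$
where the minimum is over disjoint nonempty sets, which need not cover $V$. Thus $0=\phi_1<\phi_2\le\dots\le\phi_n$, and $\phi_n$ is the largest weighted degree. We read $C^2/\phi_1^2$ as $\infty$.

**Review: linear smoothers over TV classes.** For the chain with $C\asymp\sigma\asymp1$, the results of Donoho and Johnstone (1998) give a minimax linear rate of $n^{-1/2}$, against a minimax rate of $n^{-2/3}$. Sadhanala et al. (2016) proved that on any unweighted graph of maximum degree $d_{\max}$,
$$R_L(C)\ge\frac12\Big(\frac{C^2}{d_{\max}^2n}\wedge\sigma^2\Big)\vee\frac{\sigma^2}n. \tag{1}$$
They showed that (1) is tight on grids of dimension $d\ge3$, and tight up to a logarithm for $d=2$. They left open how sharp it is on other graphs. Sadhanala et al. (2021) treat higher-order classes, again on grids. For the nonlinear TV denoiser, upper bounds beyond grids appear in Wang et al. (2016), Hütter and Rigollet (2016), and Padilla et al. (2018).

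Donoho, Liu and MacGibbon (1990) computed minimax linear risks over orthosymmetric sets. Linear estimators are nearly minimax over symmetric polytopes with few facets (Javanmard and Zhang, 2012) and over ellitopes (Juditsky and Nemirovski, 2018). A TV class is in general not orthosymmetric, and it can have exponentially many facets.

**Review: partitioning and isoperimetry.** Approximating Sobolev functions on a well-chosen partition goes back to Birman and Solomyak (1967), who subdivide cubes. On graphs, the closest results are the higher-order Cheeger inequalities of Louis et al. (2012) and Lee, Oveis Gharan and Trevisan (2014). These compare Laplacian eigenvalues with the conductance of $k$ disjoint sets. They necessarily lose a square root and a factor growing with $k$, even when the number of sets is allowed to change by a constant factor. Oveis Gharan and Trevisan (2014) use local search to obtain parts that are also well connected internally, with losses polynomial in $k$.

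## 2 Summary of results

**One formula for all graphs.** Our main result is that, with universal constants,
$$R_L(C)\asymp\frac{\Phi(C)}n,\qquad\text{where}\quad \Phi(C)=\max_{1\le k\le n}\Big(k\sigma^2\wedge\frac{C^2}{\phi_k^2}\Big). \tag{2}$$
Up to constants, the bound (1) consists of the terms $k=1$ and $k=n$. Section 3 makes three points.

- For each $k\ge2$, one soft partition with fewer than $2k$ parts approximates every $\theta$ with $\ell_2$ error $O(\|D\theta\|_1/\phi_k)$.
- A soft histogram attains (2). For rational inputs, it can be found in polynomial time.
- Each graph has one ordered orthonormal basis whose truncations attain (2) for all $C$ and $\sigma$.

**The limitations of linear smoothers.** Sections 4 and 5 compare estimators.

- Functions of the Laplacian can miss (2) by a factor of order $\sqrt n$.
- On every connected simple unweighted graph, all linear smoothers are polynomially worse than TV denoising at some radius. No bound on the degrees is needed.

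**Other considerations.** The results of Sections 3 and 4 use only that the noise has mean zero and covariance $\sigma^2I$. The constants in our upper bounds are very large, and we have not tried to reduce them. Our algorithm shows that the problem is tractable, but it is not meant for practical use as it stands.

## 3 Analysis over TV classes

### 3.1 A higher-order Cheeger inequality

For a soft partition $h$, define the within-part deviation $N_h$ by
$$N_h(\theta)^2=\min_{a\in\mathbb R^K}\sum_{j=1}^K\sum_{v\in V}h_j(v)(\theta_v-a_j)^2 .$$
The minimum is attained at the weighted averages $a_j=\bar\theta_j$. Our first theorem gives a soft partition together with a certificate that its size is justified. All proofs are in the appendix.

**Theorem 1.** *There is a universal constant $A$ with the following property. For every connected weighted graph and every $t>0$, there is a soft partition $h$, with some number $K$ of parts, such that*

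1. *$N_h(\theta)\le A\|D\theta\|_1/t$ for all $\theta\in\mathbb R^n$;*
2. *there are more than $K/2$ disjoint nonempty sets $S$ with $\delta(S)\le t\sqrt{|S|}$.*

*If $t$ and the weights are rational, $h$ and these sets can be computed in time polynomial in the input length.*

Let $2\le k\le n$ and $\phi_k/2\le t<\phi_k$. There are then fewer than $k$ sets in part 2, so
$$K<2k\qquad\text{and}\qquad N_h(\theta)\le\frac{2A}{\phi_k}\|D\theta\|_1\quad\text{for all }\theta. \tag{3}$$

*Remark 1.* A natural approach is to split the graph recursively along sparse cuts, as in Kannan, Vempala and Vetta (2004). This gives part 1. However, it may leave many small fragments with large boundary, which increase $K$ without contributing to part 2.

We instead process cuts in increasing order of scale. At each scale we dissolve the small fragments and send their nodes along a flow into the surviving cells. The congestions of these flows form a geometric series, which is why no logarithm appears. The local search used at each scale draws on Oveis Gharan and Trevisan (2014), on the trimming of Saranurak and Wang (2019), and on the boundary-linked clusters of Goranci et al. (2021).

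### 3.2 Minimax linear rates over TV classes

**Theorem 2.** *For every connected weighted graph and all $C,\sigma>0$, there is a soft partition $h$ such that*
$$\frac{\Phi(C)}{2n}\le R_L(C)\le R(\hat\theta^{\,h};C)\le A_1\frac{\Phi(C)}n .$$
*If $C$, $\sigma$ and the weights are rational, then $h$, and a number within a universal constant factor of $R_L(C)$, can be computed in polynomial time.*

The lower bound is the elementary argument of Sadhanala et al. (2016), with single nodes replaced by disjoint sets. The content of the theorem is that this argument is tight on every graph.

*Remark 2.* On the chain, $\phi_k\asymp\sqrt{k/n}$ for $k\ge2$. On a grid of fixed dimension $d\ge2$ with equal sides, the edge-isoperimetric inequality (Bollobás and Leader, 1991) gives $\phi_k\asymp1$ for $k\ge2$. Hence $R_L(C)$ has order
$$\Big(\frac{\sigma C}{\sqrt n}\wedge\sigma^2\Big)\vee\frac{\sigma^2}n\qquad\text{and}\qquad\Big(\frac{C^2}n\wedge\sigma^2\Big)\vee\frac{\sigma^2}n,$$
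respectively. Both known rates are thus cases of (2), and there is no logarithm when $d=2$.

*Remark 3.* The upper bound also holds for a randomized ordinary histogram. Assign node $v$ to block $j$ with probability $h_j(v)$, independently of $y$, and average within blocks. The total variance is at most $K\sigma^2$. Comparing the block means of $\theta_0$ with the constants that attain $N_h(\theta_0)$ shows that the expected squared bias is at most $N_h(\theta_0)^2$.

### 3.3 Widths, and one basis for all radii

The Kolmogorov width $d_k$ is the smallest value of $\sup_{\|D\theta\|_1\le1}\operatorname{dist}(\theta,F)$ over subspaces $F$ of dimension at most $k$. Distances are Euclidean.

**Corollary 3.** *On every connected weighted graph,*
$$d_k\ge\frac1{\sqrt2\,\phi_{2k}}\quad(1\le k\le n/2),\qquad d_{2k}\le\frac{2A}{\phi_k}\quad(2\le k\le n).$$
*Moreover, there is an ordered orthonormal basis of $\mathbb R^n$, depending only on the weighted graph, with the following property. For all $C,\sigma>0$, projection onto some initial segment of the basis has max risk at most $A_2R_L(C)$.*

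## 4 Analysis of Laplacian smoothers

The eigenbasis of the Laplacian is the usual candidate for such a basis. On an unweighted graph, write $L=D^TD$ and consider the smoothers $f(L)y$, where $f$ is any real function. These include Laplacian smoothing, heat kernel smoothing, and Laplacian eigenmaps with an eigenvalue cutoff.

**Proposition 4.** *For each integer $s\ge1$, there is a connected simple unweighted graph with $n=s^2+3$ nodes on which, for $C=\sigma\sqrt s$,*
$$R_L(C)\le\frac{3A_1\sigma^2}n\qquad\text{and}\qquad\inf_fR\big(f(L)y;C\big)\ge\frac{s\sigma^2}{3n}.$$

The Rayleigh quotient of an indicator is $\delta(S)/|S|$, whereas (2) depends on $\delta(S)/\sqrt{|S|}$. The example has sets that agree in the first ratio and differ greatly in the second.

## 5 A gap on every graph

In this section the graph is connected, simple and unweighted. Combining (3) with the tree decomposition of Räcke (2002) bounds the risk of TV denoising in terms of the same constants $\phi_k$.

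**Lemma 5.** *For $2\le k\le n$,*
$$nR(\hat\theta^{\mathrm{TV}};C)\le2k\sigma^2+A_3(\log n)^{7/2}\,\frac{\sigma C}{\phi_k}.$$

This bound is linear in $C/\phi_k$, while (2) is quadratic. For linear smoothers to keep up at every radius, $\phi_k$ would have to grow very quickly. An unweighted graph does not allow this.

**Theorem 6.** *For every connected simple unweighted graph and every $\sigma>0$, there is a radius $C>0$ such that*
$$R_L(C)\ge c\,\frac{n^{4/33}}{(\log n)^{7/2}}\;R(\hat\theta^{\mathrm{TV}};C).$$

*Remark 4.* For bounded degrees, a gap of order $n^{1/3}$ between linear and nonlinear estimators already follows from (1) and Padilla et al. (2018), by taking $C\asymp\sigma\sqrt n$. Theorem 6 covers arbitrary degrees. We do not claim that its exponent is optimal.

## 6 Discussion

The minimax linear risk over a TV class is determined, up to a universal constant, by how many disjoint sets have a small boundary relative to the square root of their size. Local averaging attains this risk, but functions of the Laplacian need not.

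Three questions remain. Can the soft partition in (3) always be replaced by one deterministic ordinary partition? Is there a fast construction with moderate constants? Does an analogous formula hold for $\ell_p$ edge penalties with $1<p<2$?

## Appendix A: Proofs

The proofs follow the order of the statements. Two utility lemmas are proved in Appendix B.

We use the coarea formula throughout. If $\theta$ takes the values $a_0<\dots<a_r$ and $S_j=\{v:\theta_v\ge a_j\}$, then
$$\theta=a_0\mathbf 1+\sum_{j=1}^r(a_j-a_{j-1})\mathbf 1_{S_j},\qquad\|D\theta\|_1=\sum_{j=1}^r(a_j-a_{j-1})\,\delta(S_j). \tag{4}$$

### A.1 Proof of Theorem 1 (higher-order Cheeger inequality)

Fix $\Lambda=2^{216}$ and $\varepsilon=2^{-103}$. These satisfy
$$\varepsilon\sqrt\Lambda=32,\qquad\varepsilon\le2^{-20}(3\sqrt\Lambda)^{-3/4}. \tag{5}$$
For $b>0$ and $x\ge0$, let
$$g_b(x)=b\wedge\big(b^{-1/2}x^{3/4}\big).$$
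This function is concave and nondecreasing, and it equals $b$ exactly when $x\ge b^2$. It also satisfies
$$g_b(x)\ge x/b\quad(x\le b^2),\qquad g_b(\lambda x)\le\lambda^{3/4}g_b(x)\quad(\lambda\ge1). \tag{6}$$

For $X\subseteq Q\subseteq V$, write $\delta_Q(X)=w(X,Q\setminus X)$. Given node masses $m$, write $m(X)=\sum_{v\in X}m(v)$. We call $(Q,m)$ *$b$-solid* if
$$\delta_Q(X)\ge\varepsilon\,g_b\big(m(X)\wedge m(Q\setminus X)\big)\qquad\text{for all }X\subseteq Q.$$
Lemma 8 in Appendix B refines a set that is solid at one scale into sets that are solid at the next. We apply it repeatedly.

Multiply all weights by $\Lambda/t$. In these units, it suffices to obtain $N_h(\theta)\le\sqrt3(\Lambda/\varepsilon)\|D\theta\|_1$ and more than $K/2$ disjoint nonempty sets with $\delta(S)\le\Lambda\sqrt{|S|}$. The theorem then holds with $A=\sqrt3\Lambda^2/\varepsilon$.

**Construction.** Let $b_0=\min_ew_e$ and $b_i=\Lambda^ib_0$. Let $J\ge0$ be the least index with $b_J\ge\sqrt n$.

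Place one particle at every node. After stage $i$ we will have a family $\mathcal Q_i$ of disjoint sets, called cells, and each particle will occupy a random node of some cell. Let $m_i(v)$ be the expected number of particles at $v$. We maintain that $m_i\ge1$ on the cells, and that $(Q,m_i)$ is $b_i$-solid for every $Q\in\mathcal Q_i$.

At stage 0, take $\mathcal Q_0=\{V\}$ and $m_0\equiv1$. This is $b_0$-solid, since every nontrivial cut has weight at least $b_0$.

At stage $i=1,\dots,J$, apply Lemma 8 to each $Q\in\mathcal Q_{i-1}$, with $m=m_{i-1}$, $a=b_{i-1}$ and $b=b_i$. The resulting pieces form $\mathcal Q_i$. Decompose the flow given by the lemma into paths. A particle at a discarded node follows one of the paths starting there, chosen with probability proportional to its flow value. All other particles stay in place. Then $m_i$ is the mass $m'$ of the lemma, and the invariant holds.

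A particle that is in a cell $Q$ remains inside $Q$ at all later stages. Also, by Lemma 8(a),
$$\mathbb E\big[\text{number of traversals of }e\text{ in stages }1,\dots,i\big]\le\sum_{j=1}^ib_jw_e\le2b_iw_e. \tag{7}$$

Let $K=|\mathcal Q_J|$, and let $h_j(v)$ be the probability that the particle starting at $v$ ends in the $j$th final cell. Particles starting in a final cell never move, so every $h_j$ is nonzero. Thus $h$ is a soft partition.

**Approximation.** Fix $\emptyset\ne S\subsetneq V$. Let $i$ be the least index with $\varepsilon b_i>\delta(S)$. Since $\delta(S)\ge b_0$, we have $i\ge1$, and hence $b_i\le(\Lambda/\varepsilon)\delta(S)$. We claim that
$$N_h(\mathbf 1_S)^2\le3b_i^2 .$$
If $i>J$, this follows from $N_h(\mathbf 1_S)^2\le n\le b_i^2$.

Suppose $i\le J$. For $Q\in\mathcal Q_i$, let $x_Q=m_i(Q\cap S)\wedge m_i(Q\setminus S)$. The cells are disjoint and $b_i$-solid, so
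$$\sum_Qg_{b_i}(x_Q)\le\delta(S)/\varepsilon<b_i .$$
Every $x_Q$ is therefore below $b_i^2$, and (6) gives $\sum_Qx_Q<b_i^2$.

Label $Q\in\mathcal Q_i$ with 1 if $m_i(Q\cap S)\ge m_i(Q\setminus S)$, and with 0 otherwise. Give each final cell the label of the stage-$i$ cell containing it. Use these labels as the constants $a_j$ in the definition of $N_h$. Then $N_h(\mathbf 1_S)^2$ is at most the expected number of particles whose final label differs from the value of $\mathbf 1_S$ at their starting node.

Such a particle either crossed the boundary of $S$ during stages $1,\dots,i$, or was on the minority side of its cell after stage $i$. By (7), the expected number is at most
$$2b_i\delta(S)+\sum_Qx_Q\le3b_i^2 .$$
This proves the claim, so $N_h(\mathbf 1_S)\le\sqrt3(\Lambda/\varepsilon)\delta(S)$. Since $N_h$ is a seminorm that vanishes on constants, (4) extends the bound to every $\theta$.

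**Counting the cells.** If $K=1$, the set $V$ proves part 2. Suppose $K\ge2$. A final cell $P$ has a chain of ancestors
$$V=P^0\supseteq P^1\supseteq\dots\supseteq P^J=P,\qquad P^j\in\mathcal Q_j .$$
Define
$$\operatorname{cost}(P)=\sum_{j=1}^J\frac{w(P,\,P^{j-1}\setminus P^j)}{b_j}.$$
By Lemma 8(c), a refinement of one cell into $r$ pieces contributes at most $r-1$ to the total cost of the final cells. It also increases the number of cells by $r-1$. The total cost is therefore at most $K-1$, so more than $K/2$ final cells have cost at most 2.

Let $P$ be such a cell, and let $i$ be the last stage with $P^i\ne P^{i-1}$. Put $Q=P^{i-1}$, $a=b_{i-1}$ and $x=m_{i-1}(P)$. The cost bound gives
$$\delta(P)\le2\Lambda a,\qquad w(P,V\setminus Q)\le2a .$$
Lemma 8(d) gives $x\ge16a^2$ and $\delta_Q(P)\le x/(8a)$. A particle that is in $P$ after stage $i-1$ either started there or crossed its boundary. Hence, by (7),
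$$x\le|P|+2a\,\delta(P)\le|P|+2a\Big(\frac x{8a}+2a\Big)\le|P|+\frac x2 .$$
Thus $|P|\ge8a^2$, and $\delta(P)\le2\Lambda a\le\Lambda\sqrt{|P|}$. This proves part 2.

**Running time.** The number of stages is polynomial in the input length. Each stage makes at most $n$ calls to Lemma 8, all with $b\le\Lambda\sqrt n$.

Since $\sqrt\Lambda$ is an integer, integrality of maximum flows lets us keep all masses over one fixed denominator, namely a common denominator of the numbers $b_0w_e$. Their bit lengths therefore stay polynomial. Finally, $h$ is obtained by multiplying the $J$ transition matrices. ∎

### A.2 Proof of Theorem 2 (minimax linear rates)

For any matrix $H$,
$$\mathbb E\|Hy-\theta_0\|_2^2=\sigma^2\|H\|_F^2+\|(I-H)\theta_0\|_2^2. \tag{8}$$

**Lower bound.** Take sets $S_1,\dots,S_k$ attaining $\phi_k$. The vectors $u_j=\mathbf 1_{S_j}/\sqrt{|S_j|}$ are orthonormal, and $au_j\in\mathcal T_G(C)$ whenever $a>0$ and $a\phi_k\le C$. Put $x_j=u_j^THu_j$. Averaging (8) over these $k$ signals gives
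$$nR(Hy;C)\ge\sum_{j=1}^k\Big(\sigma^2x_j^2+\frac{a^2}k(1-x_j)^2\Big)\ge\frac{k\sigma^2a^2}{k\sigma^2+a^2}\ge\frac{k\sigma^2\wedge a^2}2 .$$
Take $a=C/\phi_k$, or let $a\to\infty$ if $k=1$. Then maximize over $k$.

**Upper bound.** The matrix of a soft histogram is $H=\sum_jh_jh_j^T/\langle h_j,\mathbf 1\rangle$. It is symmetric and stochastic, with rank at most $K$, so $\|H\|_F^2\le K$. Jensen's inequality at each node gives
$$\|\theta-H\theta\|_2\le N_h(\theta). \tag{9}$$
Thus the soft partition of Theorem 1, with $K_t$ parts at level $t$, satisfies
$$nR(\hat\theta^{\,h};C)\le K_t\sigma^2+A^2C^2/t^2. \tag{10}$$

Write $\Phi=\Phi(C)$, and note that $\Phi\ge\sigma^2$. Let $k=\lfloor\Phi/\sigma^2\rfloor+1$, so that $k\ge2$ and $\Phi<k\sigma^2\le2\Phi$.

If $k>n$, the partition into singletons has total risk $n\sigma^2\le\Phi$. If $k\le n$, the definition of $\Phi$ forces $C^2/\phi_k^2\le\Phi$. For any $t\in[\phi_k/2,\phi_k)$, we then have $K_t<2k$, and the right side of (10) is at most $(4+4A^2)\Phi$.

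**Computation.** Let $\mathbb T$ consist of the powers of 2 between $\min_ew_e/(2n)$ and $\sum_ew_e$. This set meets $[\phi_k/2,\phi_k)$ for every $k\ge2$. Run Theorem 1 for each $t\in\mathbb T$. Among the bounds (10) and the singleton bound $n\sigma^2$, select the smallest, together with its partition. The selected value lies between $nR_L(C)$ and $(4+4A^2)\Phi$. ∎

### A.3 Proof of Corollary 3 (widths and a common basis)

Take the orthonormal vectors $u_1,\dots,u_{2k}$ associated with $\phi_{2k}$ as above. Their squared projections onto a subspace of dimension at most $k$ sum to at most $k$. So some $u_j$ is at distance at least $1/\sqrt2$ from the subspace. Since $\|Du_j\|_1\le\phi_{2k}$, the lower bound on $d_k$ follows. The upper bound follows from (3) and (9).

For $j\ge0$, choose the largest $t\in\mathbb T$ with $K_t\le2^j$, and let $F_j$ be the span of its parts. If there is no such $t$, let $F_j=\{0\}$. Orthonormalize $F_0,F_1,\dots$ in this order, and complete the result to a basis.

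Given $2\le k\le n$, choose $j$ with $2k\le2^j<4k$. The level $t$ selected for $F_j$ is at least $\phi_k/2$. Also, $F_j$ lies in the span of the first $8k\wedge n$ basis vectors. Projection onto these vectors therefore has total risk at most
$$8k\sigma^2+4A^2C^2/\phi_k^2 .$$
Choose $k$ as in Section A.2, and use the whole basis if $k>n$. The total risk is at most $(16+4A^2)\Phi$, and $\Phi\le2nR_L(C)$. ∎

### A.4 Proof of Proposition 4 (Laplacian smoothers)

Take $s$ disjoint cliques of size $s$ and two isolated nodes, numbered 1 and 2. Add a hub adjacent to every other node.

Consider the vectors that vanish at the hub, are constant on each of the $s+2$ original components, and sum to zero. They form a space of dimension $s+1$ on which $L$ is the identity. This space contains $\theta_0=C(e_1-e_2)/2$, which has total variation $C$ and squared norm $s\sigma^2/2$. By (8),
$$nR\big(f(L)y;C\big)\ge s\sigma^2f(1)^2+\frac{s\sigma^2}2\big(1-f(1)\big)^2\ge\frac{s\sigma^2}3 .$$

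Among any four disjoint nonempty sets, some set $S$ avoids the hub and the nodes 1 and 2. If $S$ has $x_j$ nodes in the $j$th clique, then
$$\delta(S)=\sum_jx_j(s-x_j+1)\ge\sum_j\sqrt{sx_j}\ge\sqrt{s|S|}.$$
Hence $\phi_4\ge\sqrt s$ and $\Phi(C)\le3\sigma^2$. Theorem 2 completes the proof. ∎

### A.5 Proof of Lemma 5 (TV denoising)

We use the following theorem of Räcke (2002). There is a rooted tree with leaf set $V$ that has the following property. Give the edge above a subtree with leaf set $S$ the capacity $\delta(S)$. Then any multicommodity demand between leaves that is routable in the tree with congestion 1 is routable in $G$ with congestion $O(\log^3n)$.

Let $\mathcal L$ be the family of proper leaf sets of subtrees. It is laminar, so it has at most $2n$ members. A vector $z\perp\mathbf 1$ of supplies and demands can be routed in the tree with congestion $\max_{S\in\mathcal L}|z(S)|/\delta(S)$, where $z(S)=\sum_{v\in S}z_v$. Any routing of $z$ in $G$ sends at least $|z(S)|$ across each cut $S$. Therefore
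$$Z(z):=\max_{\emptyset\ne S\subsetneq V}\frac{|z(S)|}{\delta(S)}\le O(\log^3n)\,\max_{S\in\mathcal L}\frac{|z(S)|}{\delta(S)}. \tag{11}$$

Let $\Pi$ be the projection onto the span of the parts in (3). This span contains $\mathbf 1$. Put $\xi=y-\theta_0$ and $z=(I-\Pi)\xi$. By (3) and (9), each $z(S)/\delta(S)$ is a centered Gaussian with standard deviation at most $2A\sigma/\phi_k$. Thus (11) gives
$$\mathbb EZ(z)=O\big(\sigma(\log n)^{7/2}/\phi_k\big).$$

The remaining step is the usual basic inequality with a subspace split off, as in Wang et al. (2016). Let $\Delta=\hat\theta^{\mathrm{TV}}-\theta_0$, so that $\|D\Delta\|_1\le2C$. The optimality condition for projection onto a convex set, followed by (4), gives
$$\|\Delta\|_2^2\le\langle\xi,\Delta\rangle\le\|\Pi\xi\|_2\|\Delta\|_2+2CZ(z).$$
Hence $\|\Delta\|_2^2\le\|\Pi\xi\|_2^2+4CZ(z)$. Take expectations. ∎

### A.6 Proof of Theorem 6 (a gap on every graph)

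For $2\le k\le n$, let $C_k=\sigma\sqrt k\,\phi_k$. By Theorem 2, $nR_L(C_k)\ge k\sigma^2/2$. Define
$$\Gamma=\max_{2\le k\le n}\frac{R_L(C_k)}{R(\hat\theta^{\mathrm{TV}};C_k)}.$$
Projection onto a closed convex set is nonexpansive, so $R(\hat\theta^{\mathrm{TV}};C_n)\le\sigma^2$ and $\Gamma\ge1/2$.

Put $\ell=A_3(\log n)^{7/2}$ and $q=\lceil\Gamma(8\vee4\ell)\rceil$. Since $q=O(\Gamma(\log n)^{7/2})$, it suffices to show that $q$ is at least a constant times $n^{4/33}$. We may assume $q^6\le n/2$, since otherwise this is immediate.

Suppose $2\le k'\le k/q$. Lemma 5, at radius $C_k$ and index $k'$, gives
$$\frac k2\le\Gamma\Big(2k'+\ell\sqrt k\,\frac{\phi_k}{\phi_{k'}}\Big)\le\frac k4+\frac q4\sqrt k\,\frac{\phi_k}{\phi_{k'}}.$$
Hence $\phi_k/\phi_{k'}\ge\sqrt k/q$.

Apply this along $k_j=\lfloor n/q^j\rfloor$, $j=0,\dots,6$. These integers satisfy $k_j\ge2$, $k_j\ge n/(2q^j)$ and $k_{j+1}\le k_j/q$. We obtain
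$$\frac{\phi_n}{\phi_{k_6}}\ge\prod_{j=0}^5\frac{\sqrt{k_j}}q\ge\frac{n^3}{8q^{27/2}}.$$

On the other hand, $\phi_n\le n$. Among $k_6$ disjoint nonempty sets, one has at most $n/k_6$ nodes, and it has at least one boundary edge. Thus $\phi_{k_6}\ge\sqrt{k_6/n}\ge q^{-3}/\sqrt2$. Combining these bounds gives $q^{33/2}\ge n^2/(8\sqrt2)$, as required. ∎

## Appendix B: Utility lemmas used in the proof of Theorem 1

We keep the notation of Section A.1. Statements about running time assume rational data. The only irrational number in any single test or minimum cut problem below is a fourth root of a rational. The required additions and comparisons can therefore be carried out exactly in polynomial time.

The first lemma finds sparse cuts. It uses flow duality and ball growing, following Leighton and Rao (1999) and the spreading metrics of Even et al. (2000). Because the exponent $3/4$ is less than 1, it loses only a constant factor.

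**Lemma 7.** *Let $P\subseteq V$ carry masses $m\ge1$ with $m(P)\le n$, and let $b>0$. In polynomial time one can either find $\emptyset\ne X\subsetneq P$ with*
$$\delta_P(X)\le\tfrac18\,g_b\big(m(X)\wedge m(P\setminus X)\big),$$
*or correctly conclude that every $X\subseteq P$ satisfies*
$$\delta_P(X)\ge2^{-20}g_b\big(m(X)\wedge m(P\setminus X)\big).$$

*Proof.* If $|P|=1$, the second conclusion holds. If the induced graph $G[P]$ is disconnected, return a component. Assume neither is the case.

Put $\eta=b^{-1/2}/8$ and $\mu(X)=m(X)\wedge m(P\setminus X)\wedge b^2$. We must either find a nontrivial cut with $\delta_P(X)\le\eta\mu(X)^{3/4}$, or rule out $\delta_P(X)<2^{-17}\eta\mu(X)^{3/4}$.

Start at $s=b^2\wedge(m(P)/2)$, and halve $s$ until it is at most $1\wedge b^2$. This gives $O(\log n)$ values, and every nontrivial $X$ satisfies $s\le\mu(X)\le2s$ for one of them. For each value of $s$, perform the following two tests.

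*First test.* Solve the linear program that minimizes $\gamma$ over

- stochastic matrices $\pi$ on $P$ with $\pi(v,u)\le m(u)/s$;
- multicommodity flows in $G[P]$ that send $m(v)\pi(v,u)$ from $v$ to $u$, with total load at most $\gamma w_e$ on each edge.

Duality gives edge lengths $l_e\ge0$ with $\sum_ew_el_e=1$, whose shortest-path pseudometric $d$ satisfies
$$\gamma=\min_\pi\sum_{v,u}m(v)\pi(v,u)d(v,u).$$
Let $B(v,r)$ be the closed ball in this pseudometric. If some ball $B$ has $m(B)<s$ and $\delta_P(B)\le\eta m(B)^{3/4}$, return it. This is valid because $\mu(B)=m(B)$.

Otherwise, we claim that
$$\gamma\le2^{13}s^{1/4}/\eta. \tag{12}$$
For $0<x\le s$, define
$$r_x(v)=\min\{r\ge0:m(B(v,r))\ge x\},\qquad T(x)=\sum_vm(v)r_x(v).$$
Taking $\pi(v,\cdot)$ proportional to $m$ on $B(v,r_s(v))$ shows that $\gamma\le T(s)$. Also, $T(x)=0$ for $x\le1$.

Fix $x$, put $x'=2^{-12}x$, and let $U=\{v:r_x(v)>4r_{x'}(v)\}$. Repeatedly select the remaining $v\in U$ with the largest $r_x(v)$, and remove all nodes at distance less than $r_x(v)$ from it. Each step removes mass less than $x$. The set $U^*$ of selected nodes therefore satisfies
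$$\sum_{v\in U}m(v)r_x(v)\le x\sum_{v\in U^*}r_x(v).$$

For $v\in U^*$, the functions $(r_x(v)/2-d(v,\cdot))_+$ are 1-Lipschitz and have disjoint supports. An edge meets at most two of the supports. Their total variations on $G[P]$ thus sum to at most $2\sum_ew_el_e=2$.

When $r_x(v)/4\le r\le r_x(v)/2$, the ball $B(v,r)$ has mass in $[x',x)$. Since it was not returned, its boundary is at least $\eta(x')^{3/4}=2^{-9}\eta x^{3/4}$. By the coarea formula,
$$2\ge\sum_{v\in U^*}\int_0^{r_x(v)/2}\delta_P(B(v,r))\,dr\ge2^{-11}\eta x^{3/4}\sum_{v\in U^*}r_x(v).$$
Nodes outside $U$ contribute at most $4T(x')$ to $T(x)$. Hence
$$T(x)\le4T(2^{-12}x)+2^{12}x^{1/4}/\eta .$$
Iterating gives a geometric series with ratio $4\cdot2^{-3}=1/2$, which proves (12).

*Second test.* Let $\pi$ be the matrix in the optimal solution of the linear program, and put $\beta=\eta s^{3/4}$. For each pair $u,v\in P$, use a minimum cut computation to minimize
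$$\delta_P(X)+\beta\big[\pi(u,P\setminus X)+\pi(v,X)\big] \tag{13}$$
over $X\subseteq P$. If the minimum is at most $\beta/2$, return the minimizer.

This is valid. Both $\pi(u,X)$ and $\pi(v,P\setminus X)$ are at least $1/2$, so the constraint on $\pi$ gives $\mu(X)\ge s/2$. Hence $\delta_P(X)\le\beta/2\le\eta\mu(X)^{3/4}$.

*Completeness.* Suppose some $X$ has $\delta_P(X)<2^{-17}\eta\mu(X)^{3/4}$. Take $s$ with $s\le\mu(X)\le2s$, so that $\delta_P(X)\le2^{-16}\beta$. If the first test returns nothing, then (12) bounds the flow across this cut:
$$\sum_{u\in X}m(u)\pi(u,P\setminus X)+\sum_{v\in P\setminus X}m(v)\pi(v,X)\le\gamma\,\delta_P(X)\le s/8 .$$
Both $X$ and $P\setminus X$ have mass at least $s$. So there are $u,v$ with $\pi(u,P\setminus X)\le1/8$ and $\pi(v,X)\le1/8$. For this pair, the value of (13) at $X$ is below $\beta/2$, and the second test returns a cut. ∎

The second lemma carries out one stage of the construction.

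**Lemma 8.** *Let $\emptyset\ne Q\subseteq V$ carry masses $m\ge1$ with $m(Q)\le n$. Suppose $(Q,m)$ is $a$-solid, and let $b=\Lambda a$.*

*Then there are disjoint nonempty pieces $P_1,\dots,P_r\subseteq Q$, with $r\ge1$, and a flow in $G[Q]$ that moves all the mass of $W=Q\setminus\bigcup_jP_j$ into the pieces. Writing $m'$ for the original mass plus the mass received, the following hold.*

*(a) The flow through each edge $e$ is at most $bw_e$.*

*(b) Each $(P_j,m')$ is $b$-solid.*

*(c) $\sum_j\delta_Q(P_j)\le(r-1)b$.*

*(d) If $r=1$, then $P_1=Q$. If $r\ge2$, then $m(P_j)\ge16a^2$ and $\delta_Q(P_j)\le m(P_j)/(8a)$ for every $j$.*

*If $b\le\Lambda\sqrt n$, the pieces and the flow can be found in polynomial time.*

*Proof.* Write $g=g_b$ and $\psi(x)=x/b+g(x)$. For a nonempty set $P$, let $\rho_P=\psi(m(P))/m(P)$. For a family $\mathcal P$ of disjoint nonempty subsets of $Q$, define
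$$\Psi(\mathcal P)=\sum_{P\in\mathcal P}\big[\psi(m(P))-\delta_Q(P)\big],$$
and let $W$ be the uncovered part of $Q$.

*Local search.* Start from $\mathcal P=\{Q\}$, and apply the following moves for as long as one is available.

1. **Split.** If Lemma 7 returns a cut $X$ in a piece $P$, replace $P$ by $X$ and $P\setminus X$.
2. **Trim.** If some $X\subseteq P$ satisfies $\delta_Q(P)-\delta_Q(P\setminus X)>2\rho_Pm(X)$, replace $P$ by $P\setminus X$. Delete the piece if it becomes empty.
3. **Add.** If some $X\subseteq W$ satisfies $\delta_Q(X)<m(X)/b$, make $X$ a new piece.

The last two moves can be found by minimum cut computations. Each of the three moves increases $\Psi$, as follows.

For a split, let $x\le x'$ be the masses of the two sides. Concavity and (6) give
$$g(x)+g(x')-g(x+x')\ge2g(x)-g(2x)\ge(2-2^{3/4})g(x)\ge0.3\,g(x).$$
The boundary terms increase by $2\delta_P(X)\le g(x)/4$. The gain is thus at least $g(1)/20$.

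For a trim, concavity shows that the $\psi$ term decreases by at most $\rho_Pm(X)$. The gain is thus at least $\rho_Pm(X)\ge1/b$. For an addition, the gain is at least $g(1)$.

The total gain is at most $\sum_Pg(m(P))\le ng(1)$, and $bg(1)\le\sqrt b$. The search therefore stops after at most $n(20\vee\sqrt b)$ moves.

When it stops, every piece $P$ and every $X\subseteq P$ satisfy
$$\delta_P(X)\ge2^{-20}g\big(m(X)\wedge m(P\setminus X)\big), \tag{14}$$
$$w(X,Q\setminus P)\le w(X,P\setminus X)+2\rho_Pm(X). \tag{15}$$
Moreover,
$$\delta_Q(X)\ge m(X)/b\qquad\text{for all }X\subseteq W. \tag{16}$$

If no move was made, take $P_1=Q$ and the zero flow. All claims then hold, with (b) following from (14). Assume from now on that a move was made.

*Proof of (c).* We have $\Psi(\mathcal P)>\psi(m(Q))$, which is impossible with fewer than two pieces. Hence $r\ge2$, and
$$\sum_j\delta_Q(P_j)\le\sum_j\psi(m(P_j))-\psi(m(Q))\le\sum_jg(m(P_j))-g(m(Q))\le(r-1)b .$$

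*Proof of (d).* Let $P$ be the lightest piece, and put $x=m(P)$, so that $x\le m(Q)/2$. Taking $X=P$ in (15) gives $\delta_Q(P)\le2\psi(x)$.

Suppose $x<16a^2$. Then $x\le b^2$ and $a^{-1/2}x^{3/4}<8a$. By (5) and (6),
$$\delta_Q(P)\le4b^{-1/2}x^{3/4}=\frac\varepsilon8\,a^{-1/2}x^{3/4}<\varepsilon\,g_a(x).$$
This contradicts $a$-solidity. Every piece therefore has mass at least $16a^2$, and so
$$\rho_P\le\frac1b+b^{-1/2}(16a^2)^{-1/4}=\frac{1+\sqrt\Lambda/2}b\le\frac{\sqrt\Lambda}b. \tag{17}$$
Using (15) again with $X=P$, every piece satisfies $\delta_Q(P)\le2m(P)/(\sqrt\Lambda\,a)\le m(P)/(8a)$.

*Proof of (a).* For any $Y\subseteq Q$, apply (16), then (15), then (17):
$$\begin{aligned}
\frac{m(Y\cap W)}b&\le w(Y\cap W,\,Q\setminus Y)+\sum_Pw(Y\cap P,\,Q\setminus P)\\
&\le w(Y\cap W,\,Q\setminus Y)+\sum_P\big[w(Y\cap P,\,P\setminus Y)+2\rho_Pm(Y\cap P)\big]\\
&\le\delta_Q(Y)+\frac{2\sqrt\Lambda}b\,m(Y\setminus W).
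\end{aligned}$$
This is the cut condition for a flow with supply $m(v)$ at each $v\in W$, capacity $bw_e$ on each edge, and sink capacity $2\sqrt\Lambda\,m(v)$ at each $v\in Q\setminus W$. The max-flow min-cut theorem gives the required flow.

*Proof of (b).* The sink capacities ensure that $m'\le3\sqrt\Lambda\,m$ on the pieces. For $X\subseteq P$, it follows from (14), (6) and (5) that
$$\delta_P(X)\ge2^{-20}(3\sqrt\Lambda)^{-3/4}\,g\big(m'(X)\wedge m'(P\setminus X)\big)\ge\varepsilon\,g\big(m'(X)\wedge m'(P\setminus X)\big).\qquad∎$$
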